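# Commit-Progressive Transactional Memory from Reads, Writes and CAS Has Deterministic Amortized RMR Complexity Θ(log log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

A transactional memory (TM) is *commit-progressive* if it aborts a transaction only when a concurrent transaction commits a write to one of its data items. This is the guarantee of classical optimistic concurrency control, and the transactional counterpart of multi-word compare-and-swap (CAS). The usual way to provide it is by locking. With reads, writes and CAS, an $n$-process lock costs $\Theta(\log n)$ remote memory references (RMRs), even after amortization.

We show that transactions are exponentially cheaper than locks. For deterministic, possibly blocking implementations from reads, writes and CAS, with at least $2\sqrt n$ data items and no bound on space, the amortized RMR complexity of commit-progressive TM is $\Theta(\log\log n)$ per operation. Operations of aborted transactions are counted too. The result holds in both the cache-coherent and the distributed shared memory model. The upper bound is an opaque TM for transactions of any size. The lower bound needs only strict serializability, deadlock-freedom and transactions on two items. The same tight bound holds for multi-word CAS, per word. Amortization is necessary: some two-item transaction must incur $\Omega(\log n/\log\log n)$ RMRs.

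## 1 Introduction

A transactional memory lets a process read and write several *data items* in a transaction, which either commits atomically or aborts without effect. The option to abort distinguishes a transaction from a critical section. A lock has to serve the processes that request it one by one, whereas a TM may turn many of them away at once. It is natural to ask how much communication this option saves.

The standard measure of communication for blocking algorithms is the number of *remote memory references* (RMRs). Kuznetsov and Ravi [14] began the study of this measure for TMs built from reads, writes and conditional primitives such as CAS. They showed that $n$ processes using a strongly progressive TM on one data item can be made to incur $\Omega(n\log n)$ RMRs, and they conjectured that this is tight. Their proof builds a lock by restarting each transaction until it commits, and then applies the lower bound for mutual exclusion [3].

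That bound counts all the restarts. Counted in this way, it is attained by holding a tournament lock [18] throughout each transaction, if such waiting is permitted. It does not, however, determine the cost of a transaction. A transaction on one item can read a pointer to the current version and replace it with one CAS. This takes $O(1)$ RMRs, and it fails only if another transaction has committed a write to the item.

We ask what the same guarantee costs for transactions on several items. Call a TM *commit-progressive* if every abort is justified by a concurrent committed write to an item of the aborted transaction. Optimistic concurrency control with serial validation [13] and NOrec [4] have this property. It can be obtained by locking the items in a fixed order at commit time, for $O(\log n)$ RMRs per item. We show that the true amortized cost is neither constant nor logarithmic. All our results concern deterministic implementations from reads, writes and CAS, and they hold in both standard RMR models.

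Our first result (Section 4) applies to every strictly serializable, deadlock-free, commit-progressive TM with at least $2\sqrt n$ items. Transactions on two items cost $\Omega(\log\log n)$ amortized RMRs, and $\Omega(\log n/\log\log n)$ RMRs in the worst case. No transaction is restarted in the proof. We view two-item transactions as edges that compute a maximal matching. The adversary disposes of a visible transaction by overwriting one of its items, so that the competition for its other item remains undecided.

Our main result (Section 5) is an opaque commit-progressive TM with $O(\log\log n)$ amortized RMRs per operation, for transactions of any size. It uses unbounded space. The processes competing for one version of an item divide themselves into groups of polylogarithmic size, and only one member of a group at a time may proceed to an expensive global lock. For mutual exclusion this would gain nothing, since every member would proceed in the end. But a transaction that proceeds finishes only when one of its versions has been overwritten, and the rest of its group for that version can then abort cheaply. We show that this makes the global lock rare.

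Consequently multi-word CAS has amortized RMR complexity $\Theta(\log\log n)$ per word in the same setting. It lies strictly between single-word CAS, which costs $O(1)$ even from reads and writes [9], and mutual exclusion, which costs $\Theta(\log n)$ [3, 18].

## 2 Model

**TM interface.** We follow the terminology of [14]. A TM manages a finite set of data items, called *t-objects*, each initially $0$. A transaction $T$ invokes the *t-operations* $\mathit{read}(X)$, $\mathit{write}(X,\cdot)$ and finally $\mathit{tryC}$. Any of these may abort $T$, and $\mathit{tryC}$ may commit it. We write $\mathit{Dset}(T)$ for the t-objects on which $T$ invokes operations, and $\mathit{Wset}(T)$ for those on which it invokes writes.

A transaction is *t-complete* once it has committed or aborted. An execution is t-complete if all its transactions are. Two transactions are *concurrent* if neither is t-complete before the other starts.

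**Implementations.** There are $n$ deterministic asynchronous processes, each running one transaction at a time. They access *base objects* by reads, writes and CAS. A CAS has an expected and a new value as arguments, and it returns the previous value of the object. A step *modifies* an object if it is a write, or a CAS that changes the value. We bound neither the number nor the size of base objects. For an execution $E$ and a set $P$ of processes, $E|P$ is the subsequence of steps taken by $P$.

**Remote memory references.** In the *distributed shared memory* (DSM) model, each base object has at most one *home* process. It is *remote* to all other processes, and an access to a remote object is an RMR.

In the *cache-coherent* (CC) model, all objects are remote and caches are initially empty. We use only the following facts, which hold for both write-through and write-back caches.

- An access by $p$ to $b$ is an RMR if it is $p$'s first access to $b$, or if another process has modified $b$ since $p$'s previous access.
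- Each step costs at most one RMR.
- Rereading $b$ is free until some process applies a write or CAS to it.

The *amortized RMR complexity* of a TM is the supremum, over its nonempty finite executions, of the number of RMRs divided by the number of t-operations invoked. Operations of aborted transactions are included, just as a failed CAS counts as an operation.

## 3 TM classes

**TM-correctness.** A *completion* of a history aborts its unfinished transactions, except that those with a pending $\mathit{tryC}$ may be committed. A TM is *opaque* [11] if every finite history has a completion whose transactions can be ordered, consistently with real time, so that every non-aborting read is legal. A read is legal if it returns the transaction's own latest write to the t-object or, if there is none, the value left by the preceding committed transactions. *Strict serializability* requires this of committed transactions only.

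**TM-liveness.** Consider executions with finitely many transactions, each of which attempts finitely many reads and writes and then $\mathit{tryC}$. A TM is *deadlock-free* if all of them become t-complete whenever every process with an unfinished transaction keeps taking steps. Our lower bounds assume only this.

Our algorithm has a stronger property. Its t-operations are *starvation-free*: in any execution, each of them returns as long as the processes with pending t-operations keep taking steps.

**TM-progress.** A *progressive* TM may abort a transaction that conflicts with any concurrent transaction. A *strongly progressive* TM must in addition spare some member of each conflict-closed set of transactions whose conflicts involve at most one t-object [11]. Both conditions allow two transactions that share two t-objects to abort each other. The next condition excludes this.

**Definition 1.** A TM is *commit-progressive* if, in every finite t-complete execution, each aborted transaction $T$ is concurrent with a committed transaction $U$ such that $\mathit{Wset}(U)\cap\mathit{Dset}(T)\neq\emptyset$.

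## 4 RMR complexity of two-item transactions

### 4.1 Maximal matching from a commit-progressive TM

Let $v=\lfloor\sqrt n\rfloor$. Take the complete graph on the vertices $1,\dots,v$, and attach a pendant edge $\{i,i'\}$ to each vertex $i$. Assign the $\binom v2\le n/2$ edges of the complete graph to distinct *edge processes*. The other processes are *spares*. A spare may be started with a pendant edge $\{i,i'\}$ as its input, and is then called a *thief* for $i$.

In the *matching task*, each started process outputs *win* or *lose*. All started processes must finish if they all keep taking steps. Call an execution *complete* if all its started processes have finished. Every complete execution must satisfy:

- **(M1)** The edges of the winners are pairwise disjoint.
- **(M2)** The edge of each loser meets the edge of a winner.

An algorithm has *amortized cost at most $a$* if every complete execution with $k$ participants has at most $ak$ RMRs. It has *worst-case cost at most $a$* if no process ever incurs more than $a$ RMRs.

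**Lemma 1.** *A strictly serializable, deadlock-free, commit-progressive TM with $2v$ t-objects solves the matching task with one transaction per process. Each transaction has at most five t-operations, on at most two t-objects.*

*Proof.* Use one t-object for each vertex. A process reads the endpoints of its edge, writes $1$ to both if both are $0$, and invokes $\mathit{tryC}$. It wins if it wrote and committed.

Two winners cannot share a t-object, because the later one in the serialization would have read $1$. A loser that commits has read a $1$, which a winner wrote. A loser that aborts shares a t-object with a committed writer, by Definition 1, and that writer is a winner. ∎

### 4.2 Hidden processes

Fix an algorithm for the matching task and arbitrary initial contents of the memory. We use the technique of erasing processes and rolling others forward, as developed by Anderson and Kim [1, 12].

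**Costly steps.** In the DSM model, a step is *costly* if it is an RMR, and *free* otherwise. In the CC model, an access by $p$ to $b$ is *free* if $p$ made an earlier access to $b$ such that

- no other process modified $b$ in between, and
- the earlier access is a modification if the present one is.

All other accesses are costly. Local computation is free in both models.

In a period in which no other process modifies $b$, process $p$ makes at most two costly accesses to $b$ in the CC model: its first access and its first modification. In each maximal such period the first access is an RMR. Hence, in both models, a process with $j$ costly steps has incurred at least $j/2$ RMRs.

Costliness is *monotone*: inserting steps of other processes, without changing the steps and responses of $p$, does not make a costly step of $p$ free.

**Clean executions.** Let $F$ be a set of processes. An execution is *$F$-clean* if, whenever a process $q$ applies a read or CAS to an object, the latest preceding modification of that object, if any, is by $q$ or by a member of $F$. A process $p\notin F$ *owns* an object if it has modified the object and no member of $F$ has done so later. Enlarging $F$ preserves cleanliness and creates no owners.

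**Lemma 2.** *Let $E$ be $F$-clean, and let $P$ be disjoint from $F$. Then $E|(F\cup P)$ is an $F$-clean execution. The value of an object after it depends only on which of the object's owners belong to $P$.*

*Proof.* Each retained read or CAS keeps its latest preceding modification. By induction, all retained steps have the same responses as in $E$. The last retained modification of an object is by an owner in $P$ if there is one. Otherwise it is the last modification by $F$, if any. ∎

In particular, let $\beta$ extend $E|F$ by steps of members of $F$. If no member of $P$ owns an object accessed in $\beta$, then $E|(F\cup P)\cdot\beta$ is an $F$-clean execution.

A *stage of depth $j$* is a triple $(E,F,A)$, where $F$ and $A$ are disjoint sets of processes that together include all participants of the execution $E$, such that:

- **(S1)** $E$ is $F$-clean, the members of $F$ have finished, and every object has at most one owner.
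- **(S2)** $A$ consists of edge processes whose edges meet no edge of a winner in $F$. The set $F$ contains at most one thief for each vertex.
- **(S3)** Each $p\in A$ takes at least $j$ costly steps in $E|(F\cup\{p\})$, and it accesses at most $j$ remote objects.

Let $f$ be $v$ plus the number of edge processes in $F$. Thus $|F|\le f$.

**Lemma 3.** *Let $a\ge1$ be an integer, $\lambda=5000a$ and $g\ge\lambda^2$. Let $(E,F,A)$ be a stage of depth $j<5a$. Suppose that one of the following holds:*

1. *the amortized cost is at most $a$, and $|A|\ge\lambda^2f$;*
2. *the worst-case cost is at most $a$, and $|A|\ge\lambda^2v$.*

*Then there is a stage $(E',F',A')$ of depth $j+1$ that satisfies either*
$$f'=f,\quad |A'|\ge\frac{|A|}{\lambda g},\qquad\text{or}\qquad f'\le f+\frac{|A|}{g},\quad |A'|\ge\frac{|A|}{\lambda}.$$

*Proof.* **Reaching the next costly step.** For $p\in A$, run $p$ alone after $E|(F\cup\{p\})$ until it finishes or its next step is costly. This *free run* is finite, because all other participants have finished. If $p$ has not finished, call its next step *pending*.

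At most $j+1$ remote objects are accessed by $p$ in $E$, in its free run or in its pending step. Join $p$ to every other member of $A$ that owns one of these objects after $E$ or is its home. The resulting graph has at most $2(j+1)|A|$ edges. By Turán's theorem it has an independent set $A_0$ of size at least $|A|/(4j+5)\ge |A|/(21a)$.

In the CC model, a free run modifies only objects that the process already owns. In the DSM model, it accesses only objects with that process as home, and no other member of $A_0$ has accessed these or is about to. In both models, therefore, no free run or pending step in $A_0$ accesses an object that another member of $A_0$ owns or comes to own in its free run. So we can append all these free runs to $E|(F\cup A_0)$, preserving (S1).

A process that finishes in its free run wins, by (M2) and (S2). By Lemma 2 and (M1), the edges of these processes are disjoint, so there are at most $v$ of them. Erase them. Split the rest according to whether the pending step is a write, and erase the smaller part. We obtain an execution $E_1$ and a set $A_1$ with
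$$|A_1|\ge\frac12\Big(\frac{|A|}{21a}-v\Big)\ge\frac{|A|}{50a}.$$

Regard a CAS whose two arguments are equal as a read. Put two members of $A_1$ in the same *class* if their pending steps apply the same primitive to the same object and, for a CAS, have the same expected value.

**Case 1: at least half of $A_1$ lies in classes of size less than $g$.** Let $A'$ contain one member of each such class, and erase the rest of $A_1$. Then $|A'|\ge|A|/(100ag)$.

Perform the pending steps, beginning with those that do not modify their objects. At most one step remains for each object, so (S1) is preserved. With $F'=F$ we obtain a stage of depth $j+1$.

**Case 2: at least half of $A_1$ lies in classes of size at least $g$.** Within these classes, form at least $|A_1|/6$ disjoint ordered pairs. For a set $S$ of vertices, call a pair $(p,q)$ *good* if the edge of $p$ avoids $S$ and the edge of $q$ meets $S$.

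Put each vertex incident to an edge of $A$ into $S$ independently with probability $1/2$. The edge of $q$ has an endpoint outside the edge of $p$, so a pair is good with probability at least $1/8$. Fix $S$ with at least $|A|/(2400a)$ good pairs.

*Running the thieves.* By (M2), a vertex with a thief in $F$ is covered by a winner in $F$. So no vertex of $S$ has had a thief.

The *load* of a spare is the number of members of $A_1$ that own an object with that spare as home. It is zero in the CC model. The total load is at most $j|A|\le5an/2$. Our hypotheses imply $n\ge16$, so at least $n/2-v\ge n/4\ge v$ spares are unused. The $|S|$ least loaded of them have total load at most $10av$.

Start these spares as thieves for $S$ after $E_1|F$, and let $\beta$ be an extension in which they all finish. By (M2), every vertex of $S$ is now covered by a winner. Discard each good pair that contains an owner of an object accessed in $\beta$.

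Let $P$ be the set of first members of the remaining good pairs. From each class with a remaining good pair, choose the second member of one such pair, and let $Q$ be the set of chosen processes. Then $|Q|\le|A|/g$. Let $F'$ consist of $F$, the new thieves and $Q$. By Lemma 2, $E_1|(F\cup P\cup Q)\cdot\beta$ is an $F'$-clean execution.

*Performing the pending steps.* If the pending steps are writes, schedule the member of $Q$ last in each class. Otherwise, first schedule the classes whose steps would not now modify their objects. At most one class remains for each object. Its member of $Q$ goes first and changes the value, and its members of $P$ then fail.

Call the resulting execution $E_2$. It is $F'$-clean, and no member of $P$ has gained ownership with respect to $F'$.

The new step of $p\in P$ is costly in $E_2|(F'\cup\{p\})$. This is immediate in the DSM model. In the CC model it is immediate if the step is $p$'s first access to the object, or if another process has modified the object since $p$'s last access. In the remaining case the step has the same response as it would have had directly after the free run, and monotonicity applies.

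*Finishing $Q$.* Extend $E_2|F'$ by a fragment $\gamma$ in which all members of $Q$ finish. Their edges meet $S$, so they all lose by (M1). Let $A'$ consist of the members of $P$ that own no object accessed in $\gamma$, and put $E'=E_2|(F'\cup A')\cdot\gamma$.

Lemma 2 gives (S1). The only new winners are thieves for $S$, and the edges of $A'$ avoid $S$, which gives (S2). Monotonicity and the new costly steps give (S3). Also $f'\le f+|A|/g$.

It remains to count the discarded pairs and processes. Let $r$ be the total number of RMRs of the new thieves and of $Q$ in the complete execution $E'|F'$. These processes access at most $r$ objects remotely, and each object has at most one owner. Objects with a thief as home account for at most $10av$ further losses. Objects with a home in $Q$ account for none, by the independence of $A_0$.

Under hypothesis 1, $r\le a|F'|\le a(f+|A|/g)$. Under hypothesis 2, $r\le a(v+|A|/g)$. In both cases $r+10av\le12a|A|/\lambda^2$. Hence
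$$|A'|\ge\frac{|A|}{2400a}-\frac{12a|A|}{\lambda^2}\ge\frac{|A|}{\lambda}.\qquad∎$$

**Lemma 4.** *Every algorithm for the matching task has amortized cost $\Omega(\log\log n)$ and worst-case cost $\Omega(\log n/\log\log n)$. The implied constants are absolute.*

*Proof.* Start from the stage of depth $0$ in which $E$ and $F$ are empty and $A$ contains all edge processes. The ratio $R=|A|/f$ has initial value $R_0=(v-1)/2$.

Suppose that the amortized cost is at most the integer $a\ge1$. If $R\ge(2\lambda)^6$, then Lemma 3 applies with $g=\sqrt R$, and either outcome gives
$$R'\ge\frac{\sqrt R}{2\lambda}\ge R^{1/3}.$$
So if $R_0\ge(2\lambda)^{6\cdot3^{5a}}$, we reach a stage of depth $5a$ with $|A|\ge f\ge|F|$. By monotonicity, its execution has at least $\frac52a|A|>a(|A|+|F|)$ RMRs. Letting all its participants finish gives a contradiction. Thus $\log R_0<6\cdot3^{5a}\log(2\lambda)$, and $a=\Omega(\log\log n)$.

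Now suppose that the worst-case cost is at most $a$. With $g=\lambda^2$, each application of Lemma 3 divides $|A|$ by at most $\lambda^3$. If $R_0\ge\lambda^{15a+2}$, we reach depth $5a$ with $A\ne\emptyset$, and some process has incurred more than $a$ RMRs. Thus $\log R_0<(15a+2)\log\lambda$, and $a=\Omega(\log n/\log\log n)$. ∎

**Theorem 5.** *Let $M$ be a deterministic, strictly serializable, deadlock-free, commit-progressive TM that uses reads, writes and CAS and has at least $2\sqrt n$ t-objects. The following hold in both the CC and the DSM model, for executions in which each process runs at most one transaction, on at most two t-objects.*

1. *The amortized RMR complexity of $M$ is $\Omega(\log\log n)$.*
2. *Some transaction incurs $\Omega(\log n/\log\log n)$ RMRs.*
3. *If there are at least $2n$ t-objects, some execution has $\Omega(n\log\log n)$ RMRs in total.*

*Proof.* Parts 1 and 2 follow from Lemmas 1 and 4.

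For part 3, take a t-complete execution of this kind in which at most $n/2$ processes have participated. At least $n$ t-objects are untouched, and the unused processes have empty caches. Lemmas 1 and 4 apply to these processes and t-objects, starting from the current configuration. They give a t-complete extension with some number $k\ge1$ of new participants and $\Omega(k\log\log n)$ RMRs. Repeat until more than $n/2$ processes have participated. ∎

## 5 A TM with O(log log n) amortized RMRs

Assume $n\ge4$, and put
$$\ell=\lceil\log_2n\rceil,\qquad d=\lceil\log_2(\ell+1)\rceil,\qquad K=\ell^2.$$
Both $d$ and $\log K$ are $O(\log\log n)$.

**Locks.** We use the tournament lock of Yang and Anderson [18]. With $k\ge2$ leaves, or *ports*, it provides starvation-free mutual exclusion with a bounded exit section. A passage costs $O(\log k)$ RMRs in both models. Each port must be used by at most one process at a time.

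The user of a port may change, as it does at the internal nodes of their tree. We give every process a separate local spin variable for each side of each node.

### 5.1 Forming groups

Algorithm 1 divides an unknown set of callers into small groups. Each instance has its own complete binary tree of height $\ell$, with a distinct leaf for each process. Every internal node is a base object, initially $\bot$. We write $\mathit{node}(p,h)$ for the ancestor at height $h$ of the leaf of $p$.

**Algorithm 1.** Forming groups; code for process $p$.

```
attach():
  lo := 0; hi := ℓ+1; i := 0
  while hi − lo > 1 do
     i := i+1; mid := ⌊(lo+hi)/2⌋
     w := CAS(node(p,mid), ⊥, (p,i))
     if w = ⊥ then lo := mid
     else hi := mid; (q,j) := w
  if lo = ℓ then p is the root
  else p has parent q and slot (j, side), where side tells
       which child of node(p,hi) is node(p,lo)

join():                             // every count[H] is initially 0
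  attach()
  if p is the root then (G,name) := (★,0)
  else
     (H,h) := receive()             // group and name of the parent
     acquire the counter lock of H by port (h, slot)
     r := count[H]; count[H] := r+1
     if r < K then (G,name) := (H, K+r)
     else
        if r mod K = 0 then newest[H] := p     // p founds group p
        (G,name) := (newest[H], r mod K)
     release the counter lock of H
  send((G,name)); return (G,name)
```

**Lemma 6.** *Suppose that each process calls* attach *at most once on an instance. A call takes $O(d)$ steps, and at most one caller is the root. The parent relation is acyclic, and the children of a process have distinct slots, out of $2d$ possible ones.*

*Proof.* There are at most $d$ iterations. Say that a process *holds* its own leaf and every node on which its CAS succeeds. Each node has at most one holder, and $p$ always holds $\mathit{node}(p,\mathit{lo})$. Hence at most one caller ends with $\mathit{lo}=\ell$.

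Any other caller $p$ ends with $\mathit{hi}=\mathit{lo}+1\le\ell$, and its parent holds $\mathit{node}(p,\mathit{hi})$. The parent's final value of $\mathit{lo}$ therefore exceeds that of $p$, so there are no cycles.

Finally, the parent and the slot $(j,\mathit{side})$ determine $\mathit{node}(p,\mathit{lo})$, and hence its holder $p$. ∎

**Passing a value to the children.** To *send* a value, a process writes it to its output register and then reads its $2d$ slot registers. Whenever it finds an identifier $p$, it writes the value to an input register with home $p$. To *receive*, a child writes its identifier to its slot register and then reads its parent's output register. If that is still empty, the child spins on its own input register. All these registers belong to the instance.

Each party writes before it reads, so either the child finds the value or the parent finds the child. Sending takes $O(d)$ steps and never waits. Receiving costs $O(1)$ RMRs in both models.

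**Signals.** A *signal* is a value that is posted once and may be awaited by any number of processes. Each signal has its own instance of *attach*. To *await* it, a process attaches, receives the value from its parent and sends it on. The root receives from the poster by the same handshake, using one designated slot.

Posting takes $O(1)$ steps and awaiting costs $O(d)$ RMRs. Since the parent relation is acyclic, every waiter returns once the value has been posted.

A process that calls *await* or *join* again on the same instance reuses its earlier result. So it attaches only once.

We call ★ the *primary* group and all other groups *secondary*.

**Lemma 7.** *A call of* join *costs $O(\log\log n)$ RMRs, and it returns if all callers keep taking steps. The members of a group have distinct names in $\{0,\dots,2K-1\}$. An instance with $m$ callers has at most $m/K$ secondary groups.*

*Proof.* We show that names are distinct by induction along the execution. As long as they are, Lemma 6 shows that different callers use different ports of a counter lock. Each counter therefore issues $0,1,2,\dots$ without repetition.

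The names $K,\dots,2K-1$ in a group come from the first $K$ values of its own counter. The smaller names in a secondary group come from $K$ consecutive values of the counter at which it was founded. The only smaller name in the primary group is that of the root. So names remain distinct.

A counter incremented $c$ times founds at most $c/K$ groups, and each caller makes at most one increment. This bounds the number of secondary groups.

A counter lock has $4Kd$ ports and is held for $O(1)$ steps, which gives the RMR bound. Termination follows by induction along the parent relation. ∎

### 5.2 The TM implementation

**Shared objects.** A *version* is an immutable record holding a value and a time. The register $\mathit{cur}[X]$ points to the current version of the t-object $X$. Initial versions have time $-\infty$, and records are never reused. Each version $x$ has:

- an instance of Algorithm 1;
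- for each group of that instance, a *group lock* with one port for each name and one *reserved* port;
- a two-port *commit lock*;
- a register $\mathit{mark}[x]$, initially $\bot$.

Each transaction $T$ has two signals, $\mathit{stamp}[T]$ and $\mathit{done}[T]$. There are also a counter $\mathit{clock}$ and two global locks, $\mathit{Large}$ and $\mathit{Slow}$, each with one port per process.

**Reads and writes.** The first read or write of $X$ by a transaction calls $\mathit{open}(X)$, which selects a version of $X$. The set $D$ contains the versions opened so far, and $W\subseteq D$ contains those of the t-objects that the transaction has written. Writes are buffered locally. A read returns the buffered value if there is one, and otherwise the value of the opened version.

**Committing.** In Algorithm 2, $X$ always denotes the t-object of the version $x$. The locks for a set of versions are acquired in a fixed order of their t-objects. Locks are released in the reverse order of acquisition.

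**Algorithm 2.** The TM; code for transaction $T$ of process $p$.

```
 1 now():      c := clock; CAS(clock, c, c+1); return (c,p)

 2 valid(x,u): U := mark[x]
 3             if U ∉ {⊥,T} and await(stamp[U]) < u then await(done[U])
 4             return (cur[X] = x)

 5 open(X):    if this is the first t-operation of T then s := now()
 6             repeat twice
 7                x := cur[X]
 8                if x.time > s then abort
 9                if valid(x,s) then add x to D; return
10             abort

11 tryC():     if W = ∅ then commit
12             call join on every x ∈ W
13             if all these groups are primary then          // T is fast
14                acquire p's group locks for W
15             else if |D| > ℓ then                          // T is large
16                acquire Large
17                acquire the primary group locks for W by the reserved ports
18             else                                          // T is slow
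19                call join on every x ∈ D \ W
20                acquire p's group locks for D
21                if cur[X] ≠ x for some x ∈ D then release all locks; abort
22                acquire Slow
23             acquire the commit locks for W (port 1 if slow, else port 0)
24             for every x ∈ W: mark[x] := T
25             t := now(); post(stamp[T], t)
26             ok := (valid(x,t) holds for every x ∈ D)
27             if ok then for every x ∈ W: cur[X] := new version (buffered value, t)
28             post(done[T], true); release all locks
29             if ok then commit else abort
```

No port has two simultaneous users. Names are distinct by Lemma 7. A reserved port is used only under $\mathit{Large}$. Port 1 of a commit lock is used only under $\mathit{Slow}$, and port 0 only under the primary group lock of the same version.

**Timestamps.** The results of *now* are compared lexicographically. If a call returns $(c,p)$, then the clock moves from $c$ to $c+1$ after the call's read and no later than its CAS. Assign to the call an instant just before this increment, breaking ties by $p$.

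The order of timestamps is then the order of these instants, and we identify a timestamp with its instant. We write $s_T$, $t_T$ and $W_T$ for the values of $s$, $t$ and $W$ in $T$.

### 5.3 Proof of correctness

Call a transaction *successful* if its test in Line 26 succeeds. Such a transaction never aborts.

**Lemma 8.** *(a) Each version $x$ belongs to $W_U$ for at most one successful transaction $U$, and the write of $U$ to $\mathit{cur}[X]$ replaces exactly $x$.*

*(b) If a call $\mathit{valid}(x,u)$ by $T$ returns true, then $t_U>u$ for every successful $U\ne T$ with $x\in W_U$.*

*Proof.* (a) We use induction on the writes in Line 27. Transaction $U$ holds the commit lock of $x$ from before it verifies $\mathit{cur}[X]=x$ until after it writes. By induction, the first intervening write to $\mathit{cur}[X]$ would be made by another holder of that lock, which is impossible. So $U$ replaces $x$. A replaced version never returns, so every later holder of the lock fails in Line 26.

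(b) Since Line 4 finds $x$, transaction $U$ has not yet replaced it. If $U$ writes $\mathit{mark}[x]$ after $T$ reads it, then $U$ takes its timestamp after the instant $u$, as required.

Otherwise $U$ still holds the commit lock when $T$ reads the mark, so $T$ finds $U$ there. If $t_U<u$, then $T$ awaits $\mathit{done}[U]$, which is posted only after $x$ has been replaced. This is a contradiction. ∎

**Lemma 9.** *Algorithm 2 is opaque.*

*Proof.* Given a finite execution, complete its history by committing the unfinished successful transactions and aborting the other unfinished ones. Put $\sigma(T)=t_T$ if $T$ is successful, and $\sigma(T)=s_T$ otherwise. A transaction without a timestamp has opened nothing, and we place it at its first event. Each $\sigma(T)$ lies within the interval of $T$, so ordering by $\sigma$ respects real time.

By Lemma 8(a), the successful writers of $X$ form a chain in which each opens the version written by its predecessor. Their timestamps increase along the chain, by Line 8.

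Suppose that $T$ has opened the version $x$. Then $x.\mathit{time}<\sigma(T)$, and its call $\mathit{valid}(x,\sigma(T))$ has returned true. By Lemma 8(b), the next writer in the chain, if there is one, is $T$ itself or follows $T$. Hence $x$ is the latest version preceding $T$, and the reads of $T$ are legal. ∎

**Lemma 10.** *When $T$ aborts, a transaction $U$ with $t_U>s_T$ has already installed a version of a t-object in $\mathit{Dset}(T)$. Consequently Algorithm 2 is commit-progressive.*

*Proof.* For an abort in Line 8 this is immediate.

For an abort in Line 10, both versions read in Line 7 have been replaced. The second of them was installed after $s_T$. The transaction that replaced it opened it first, and so took its commit timestamp after $s_T$.

For an abort in Line 21 or 29, some $x\in D$ has been replaced. Apply Lemma 8(b) to the call $\mathit{valid}(x,s_T)$ with which $T$ opened $x$.

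In every case the instant $t_U$ lies in the intervals of both transactions, so they are concurrent. Since $U$ is successful, it is committed if the execution is t-complete. ∎

**Lemma 11.** *The t-operations of Algorithm 2 are starvation-free.*

*Proof.* Calls of *join* return by Lemma 7. A transaction that has written a mark already holds all the locks it needs, and it posts its stamp without waiting. Afterwards it awaits only the stamps of transactions that have written marks, and the *done* signals of such transactions with smaller timestamps. By induction on timestamps, it posts *done* and releases its locks. It follows that all calls of *valid* and *open* return.

The remaining locks are acquired in one order: $\mathit{Large}$, group locks by t-object, $\mathit{Slow}$, and commit locks by t-object. A transaction takes at most one lock at each position of this order, and it holds none between t-operations. Each lock is starvation-free. Backward induction on the position shows that every acquired lock is released and every request is granted. ∎

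We now come to the amortization. Call a transaction *expensive* if it reaches Line 22.

**Lemma 12.** *An execution with $N$ t-operations contains at most $(\ell+1)N/K$ expensive transactions.*

*Proof.* By Lemma 11 we may first let all pending t-operations return. A transaction calls *join* at most once for each version it has opened, so there are at most $N$ calls. By Lemma 7, all versions together have at most $N/K$ secondary groups.

Call an expensive transaction *covered* if, at the moment when some version is replaced, it holds the group lock of a secondary group of that version. A version is replaced only once, and a lock has only one holder at that moment. Hence at most $N/K$ transactions are covered.

Every expensive transaction that commits is covered. Indeed, it is not fast, so it belongs to a secondary group for some $x\in W$. It replaces $x$ itself while holding the lock of that group.

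Now let $T$ be expensive and not covered. It passes the test in Line 21 and fails the test in Line 26. So some $x\in D$ is replaced while $T$ holds a group lock of $x$. Since $T$ is not covered, this is the primary group lock.

Let $U$ be the transaction that replaces $x$. Fast and large transactions hold the primary group lock of every version they replace, so $U$ is slow. Thus $U$ is expensive and commits, and so it is covered.

Charge $T$ to this replacement. At most one transaction is charged to it, namely the holder of the primary group lock at that moment. A slow transaction replaces at most $\ell$ versions. Hence at most $\ell N/K$ expensive transactions are not covered. ∎

**Theorem 13.** *There is a deterministic, opaque, commit-progressive TM with starvation-free t-operations that uses reads, writes and CAS on unboundedly many base objects and has the following costs in both the CC and the DSM model.*

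1. *An execution with $N$ t-operations incurs $O(N\log\log n)$ RMRs.*
2. *A transaction on $k$ t-objects incurs $O(k\log\log n+\log n)$ RMRs.*

*Proof.* Lemmas 9–11 give correctness. A call of *open*, *valid* or *join* costs $O(\log\log n)$ RMRs. So does a passage through a group lock, which has $2K+1$ ports. Apart from the two global locks, a transaction on $k$ t-objects therefore costs $O(k\log\log n)$.

A passage through $\mathit{Large}$ costs $O(\ell)$ and is made only when $k>\ell$. A passage through $\mathit{Slow}$ also costs $O(\ell)$. This proves part 2.

By Lemma 12, all passages through $\mathit{Slow}$ together cost $O(\ell(\ell+1)N/K)=O(N)$. This proves part 1. ∎

Theorems 5 and 13 give the bound $\Theta(\log\log n)$.

The global locks do not serialize independent work. If no two concurrent transactions conflict, then by induction nobody aborts and each version is joined only by the transaction that replaces it. That transaction is the root and is fast, so no t-operation waits.

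Finally, a *multi-word CAS* compares several words with expected values and, if all agree, replaces them atomically by new values. It returns whether they agreed.

**Corollary 14.** *Consider deterministic, linearizable, deadlock-free implementations of read and multi-word CAS on at least $2\sqrt n$ words, from reads, writes and single-word CAS, with no bound on space. In both the CC and the DSM model, the optimal amortized RMR complexity is $\Theta(\log\log n)$ per word accessed. The lower bound holds already for two-word CAS, which also has worst-case RMR complexity $\Omega(\log n/\log\log n)$.*

*Proof.* One two-word CAS from $(0,0)$ to $(1,1)$ per process solves the matching task. So Lemma 4 gives the lower bounds.

For the upper bound, run one transaction of Algorithm 2 for each operation. It reads the words. If they all agree with the expected values, it writes those whose new value is different. It then invokes $\mathit{tryC}$. The operation returns true if the words agreed and the transaction committed. Committed transactions are linearized at the instants $\sigma$ of Lemma 9.

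If $T$ aborts, Lemma 10 gives an instant $t_U$ within its interval at which one of its words changes value. Just before or just after that instant, the word differs from the value that $T$ expects. Linearize the failed operation there.

A single-word read calls *open*. If that succeeds, it returns the opened value and is linearized at $s_T$. Otherwise it returns the value of the version then in $\mathit{cur}[X]$. By Lemma 10, the time of this version lies within the interval of the read, and we linearize the read just after it. ∎

## 6 Related work and concluding remarks

The question studied here comes from Kuznetsov and Ravi [14]. Their bound rests on the theorem of Attiya, Hendler and Woelfel [3] that mutual exclusion needs $\Omega(n\log n)$ RMRs for $n$ passages. Theorem 13 is consistent with both results, because a process that restarts until it commits may perform many transactions.

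Golab, Hadzilacos, Hendler and Woelfel [9] showed that an algorithm using reads, writes, and comparison primitives or LL/SC can be simulated with reads and writes alone, with a constant-factor increase in RMRs in both models. Corollary 14 shows that their theorem does not extend to comparisons of two words, and it determines the amortized overhead. We know of no earlier superconstant lower bound or sublogarithmic upper bound on the RMR complexity of deterministic multi-word CAS from single-word CAS.

Earlier work on two-word operations counts steps. Attiya and Dagan [2] used a symmetry-breaking task to separate binary from unary LL/SC, and Lemma 1 follows the same plan. Giakkoupis, Jafari Giv and Woelfel [7] gave a randomized two-word CAS with $O(\log n)$ expected amortized steps against an oblivious adversary.

The round structure of Lemma 3 comes from the mutual exclusion lower bound of Anderson and Kim [1]. A square-root loss per round appears in their bound for adaptive mutual exclusion [12]. Golab [8] used such a construction for an amortized separation of the CC and DSM models. Eghbali and Woelfel [6] proved a worst-case bound of $\Omega(\log n/\log\log n)$ for abortable test-and-set from registers, where the difficulty comes from the requirement to abort without waiting. The new ingredient in Section 4 is the use of thieves to make the visible processes lose.

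Algorithm 1 searches the levels of a binary tree as in the data structures of van Emde Boas [16] and Willard [17]. Oshman and Shavit [15] used this search in a concurrent dictionary. The global clock and the commit-time locking of Algorithm 2 follow TL2 [5], and attaching fresh synchronization objects to each value follows [9]. The grouping of competitors and the charging argument of Lemma 12 are what bring the cost below that of a lock. The progress conditions that Definition 1 strengthens are due to Guerraoui and Kapałka [10, 11].

Several questions remain. The worst-case cost of a two-item transaction lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and we have not closed this gap. Our algorithm does not reclaim memory, and its clock and global locks prevent it from being disjoint-access parallel. It would be interesting to know whether the same amortized bound can be achieved with bounded space or with disjoint-access parallelism, and how much randomization can save.
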